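# Algorithms for learning a mixture of linear classifiers over unknown marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for recovering a mixture of $k$ linear classifiers from random examples need the feature distribution to be Gaussian, or at least explicitly known. We remove this requirement. For every fixed $k$, we recover the parameters in polynomial time over any unknown mean-zero log-concave distribution. The time is polynomial in the dimension and in the inverses of the accuracy, the separation and the smallest weight. The same algorithm properly learns the conditional law of the label with no assumption on separation or weights.

A second algorithm runs in quasipolynomial time and needs almost no structure. Over every distribution, it learns the conditional law on the points that have a margin. It recovers the parameters if the features carry an inverse polynomial amount of Gaussian noise and put some mass near each decision boundary.

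**Keywords:** mixture models, linear classifiers, log-concave distributions, semidefinite programming

## 1. Introduction

A mixture model describes a population made of several groups, each obeying a simple law of its own. In the supervised version each group has its own labeling rule, and the learner is not told which group produced an example.

This paper concerns the case where the rules are linear classifiers. There are unknown unit vectors $v_1,\dots,v_k\in\mathbb R^n$ and unknown positive weights $w_1,\dots,w_k$ of sum 1. To generate an example, draw $x$ from a distribution $\mu$, independently draw $j$ with probability $w_j$, and set $y=\operatorname{sign}\langle v_j,x\rangle$. Thus

$$f(x):=\mathbb E[y\mid x]=\sum_{j=1}^k w_j\operatorname{sign}\langle v_j,x\rangle. \tag{1}$$

Let $\Delta\le1$ be a lower bound on all the distances $\|v_i\pm v_j\|$ with $i\ne j$, and let $w_{\min}$ be a lower bound on the weights.

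Chen, De and Vijayaraghavan (2022) showed that for $\mu=\mathcal N(0,I_n)$ and fixed $k$, the parameters can be recovered in polynomial time. Their algorithm rests on an exact identity: the odd Hermite moments of the data are multiples of $\sum_jw_jv_j^{\otimes\ell}$. No such identity is available when $\mu$ is unknown. This leaves open whether the model is tractable in itself, or only because of Gaussian algebra. We show that polynomial time suffices for every mean-zero log-concave marginal.

### 1.1. Our Results

Call $\mu$ *admissible* if it is log-concave, has mean zero, and has covariance between $I/2$ and $2I$. Any mean-zero log-concave density becomes admissible after whitening by an empirical covariance matrix. Distances between the $v_j$ are then measured in the whitened coordinates.

Our main result is parameter recovery over any such distribution.

**Theorem 1** *For every $k$ there are a constant $C_k$ and an algorithm with the following guarantees. It is given $\varepsilon,\delta\in(0,1/2)$, the bounds $\Delta,w_{\min}>0$, and examples whose marginal is an unknown admissible distribution.*

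1. *It uses time and samples at most $\big(n/(\varepsilon\Delta w_{\min})\big)^{C_k}\log^2(1/\delta)$.*
2. *With probability $1-\delta$, its output $(\hat w_j,\hat v_j)_{j\in[k]}$ satisfies, after relabeling, $\|\hat v_j-v_j\|\le\varepsilon$ and $|\hat w_j-w_j|\le\varepsilon$ for all $j$.*

It follows from a theorem that assumes nothing about the mixture.

**Theorem 2** *For every $k$ there are a constant $C_k$ and an algorithm with the following guarantees. It is given $\varepsilon,\delta\in(0,1/2)$ and examples whose marginal is an unknown admissible distribution.*

1. *It uses time and samples at most $(n/\varepsilon)^{C_k}\log^2(1/\delta)$.*
2. *With probability $1-\delta$, it outputs a mixture $\hat f$ of at most $k$ linear classifiers with $\mathbb E|f-\hat f|\le\varepsilon$.*

The exponent $C_k$ comes from a compactness argument, and we have no explicit bound on it. For statistical query algorithms it must be at least $k^{\Omega(1)}$, even when $\mu$ is Gaussian (Diakonikolas, Kane and Sun, 2023). Our second algorithm has an explicit running time and allows far more general marginals, at the price of being quasipolynomial.

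**Theorem 3** *Let $\gamma,\varepsilon\in(0,1/2)$ and $\tilde k=k\log(2k)$.*

1. *For any $\mu$ on $\mathbb R^n\setminus\{0\}$, in time $\operatorname{poly}(n/\varepsilon)\exp(O(\tilde k^2\log^2(1/\gamma)))$ one can compute $\hat f:\mathbb R^n\to[-1,1]$ such that, with probability $0.99$,*
$$\mathbb E\Big[|f-\hat f|\cdot\mathbb 1\{\min_j|\langle v_j,x\rangle|\ge\gamma\|x\|\}\Big]\le\varepsilon.$$
2. *Suppose $x=z+\sigma\xi$, where $z$ has any distribution on the unit ball, $\xi\sim\mathcal N(0,I_n)$ is independent of $z$, and $0<\sigma\le1$. Suppose each $\langle v_j,x\rangle$ has density at least $a\in(0,1]$ at $0$. Put $L=\log\frac{n}{\varepsilon\sigma a\Delta w_{\min}}$. Given these bounds, the parameters can be recovered within $\varepsilon$, with probability $0.9$, in time $\exp(O(\tilde k^2L^2))$.*

**Identifiability.** Separation is necessary in Theorem 1, because two opposite classifiers of equal weight cancel in (1). Nearly opposite classifiers are the hard case for Theorem 2. The label can then be a fair coin outside a few thin cones, and the contributions of those cones to the moments can nearly cancel one another.

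### 1.2. Overview of techniques

The algorithm behind Theorems 1 and 2 has two parts.

**(i) Extracting an approximate direction.** We find a subspace of constant dimension that nearly contains some $v_j$. Subtract from $f$ its value on the heaviest cell of the hyperplane arrangement, and call the result $h$. Because of cancellation, the moment tensors of $h$ may be dominated by irregularities of $\mu$ unrelated to the $v_j$. We prove that some square polynomial $G$ of constant degree removes the cancellation, and that the moments of $hG$ then obey dimension-free bounds. A semidefinite program finds a multiplier with the same bounds.

The Poincaré inequality turns these bounds into a small subspace outside which $hG$ looks independent of $x$. If every $v_j$ had a substantial component outside this subspace, one could cross every hyperplane without changing $h$. This would force $h=0$.

**(ii) Recovering the parameters by zooming in.** We restrict $\mu$ to a slab around the direction just found, rescale, and repeat. The restricted measure is again log-concave. Each round loses a constant factor in mass and in success probability, so logarithmically many rounds locate one $v_j$ to inverse polynomial accuracy. We subtract that component and continue.

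For Theorem 3, the squares used in (i) show that every level set of $f$ is essentially a polynomial threshold function. This is enough to boost the squared loss.

**Comparison to Prior work** Sun, Ioannidis and Montanari (2014) recover the span of the $v_j$ for Gaussian features. Chen et al. (2022) recover the parameters for standard Gaussian features, in time roughly $(n/\Delta)^{O(k)}$ or $n^{O(\log k)/\Delta^2}$. Sedghi, Janzamin and Anandkumar (2016) allow other densities but need the score function. We know of no earlier polynomial time algorithm for an unknown log-concave marginal, even for $k=3$. We do not obtain an analogue of the $n^{O(\log k)/\Delta^2}$ bound.

The closest work on log-concave marginals is by Diakonikolas, Kane and Ma (2026). They learn Boolean functions of $O(1)$ halfspaces to classification error $(1+c)\,\mathrm{opt}+\varepsilon$ in time $\operatorname{poly}(n)2^{\operatorname{polylog}(1/\varepsilon)}$. For a mixture, $\mathrm{opt}$ can be arbitrarily close to $1/2$, so that guarantee determines neither $f$ nor the parameters. They also combine moment tensors with isoperimetry to reduce dimension, and Lemma 11 is a version of that idea. Iterating the Poincaré inequality to bound tensors appears in Kothari and Steinhardt (2017), and Appell tensors of log-concave measures are studied by Balasubramanian and Kasiviswanathan (2026). Restricting to slabs is the localization technique of Awasthi, Balcan and Long (2017).

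Our polynomials descend from Newman's (1964) rational approximation, as used by Beigel, Reingold and Spielman (1995) and by Klivans and Servedio (2008) for noiseless functions of halfspaces. The boosting step in Theorem 3 follows Kalai (2007) and Globus-Harris et al. (2023). Part 1 of that theorem combines these two ideas and makes them tolerate points without margin.

## 2. Preliminaries and Notation

A *partial mixture* is a function (1) with $w_j\ge0$ and $\sum_jw_j\le1$. Its examples have $x\sim\mu$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=f(x)$. For $e\in\{\pm1\}^k$, the *cell* $C_e$ is the cone $\{x:e_j\langle v_j,x\rangle>0\text{ for all }j\}$. On it $f$ equals $f_e=\sum_je_jw_j$.

**Notation.** Let $V=\operatorname{span}(v_1,\dots,v_k)$. We write $x_U$ for the projection of $x$ to a subspace $U$, and $\mu_S$ for $\mu$ conditioned on $S$. The space of polynomials of degree at most $d$ is $\mathcal P_d$, and $\|p\|$ is the $L^2(\mu)$ norm of a polynomial $p$. In Sections 2–4, the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide factors that depend only on $k$, on the constant $K$ below, and on the degrees involved. We count real arithmetic operations.

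Log-concavity is preserved by linear maps and by conditioning on convex sets. The following property will survive zooming.

**Definition 4** *A log-concave distribution is $K$-regular in dimension $m$ if, for every subspace $U$ with $\dim U\le m$, the density $\rho_U$ of $x_U$ satisfies*
$$K^{-1}\mathbb 1\{\|u\|\le1/K\}\le\rho_U(u)\le Ke^{-\|u\|/K}.$$

Admissible distributions are $K$-regular in dimension $m$, with $K\ge1$ depending only on $m$ (see Lovász and Vempala, 2007). We use only $m\le3k$. Suppose $\psi\ge0$ depends only on such a projection $x_U$ and is invariant under positive scaling. Polar coordinates give

$$\mathbb E_\mu\psi\asymp\mathbb E_{\mathcal N(0,I)}\psi,\qquad \mathbb E_\mu[\psi\,\mathbb 1\{\|x_U\|\le r\}]\gtrsim r^{\dim U}\,\mathbb E_\mu\psi\quad(0<r\le1). \tag{2}$$

**Fact 5 (Carbery and Wright, 2001)** *For log-concave $\pi$, a polynomial $p\in\mathcal P_d$ that is not $\pi$-a.e. zero, and fixed $q$, we have $\|p\|_{L^q(\pi)}\lesssim\|p\|_{L^1(\pi)}$ and $\pi(|p|\le u\|p\|_{L^2(\pi)})\lesssim u^{1/d}$. Consequently, for $p'\in\mathcal P_d$ and every Borel set $S$,*
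$$\mathbb E_\pi|pp'|\asymp\mathbb E_\pi|p|\,\mathbb E_\pi|p'|,\qquad \mathbb E_\pi[|p|\mathbb 1_S]\gtrsim\pi(S)^{d+1}\|p\|_{L^2(\pi)}.$$

**Fact 6 (Klartag, 2023)** *A log-concave $\pi$ on $\mathbb R^r$ satisfies $\operatorname{Var}_\pi p\le C\log(2r)\,\|\operatorname{Cov}\pi\|_{\rm op}\,\mathbb E_\pi\|\nabla p\|^2$ for every polynomial $p$, where $C$ is absolute.*

**Fact 7** *A signed measure on $\mathbb R^r$ whose variation has a finite exponential moment is determined by its moments.*

## 3. Extracting an approximate direction

This section proves the following theorem, using Algorithm 1 below.

**Theorem 8** *For all $k,K$ and $\eta\in(0,1)$ there are a constant $M$ and an algorithm with the following guarantees. Let $\mu$ be $K$-regular in dimension $2k$. Let $f$ be a partial mixture with known weights such that $\mathbb E|f-c|\ge\beta$ for all $c\in\mathbb R$, where $\beta\in(0,1/2]$ is given.*

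1. *The algorithm uses time and samples at most $(n/\beta)^M$.*
2. *With probability at least $1/M$, it returns a unit vector within $\eta$ of some $v_j$.*

We first show that a square of constant degree can remove the cancellation between cells, however thin they are.

**Lemma 9** *There is $D=O(k4^k)$, with an absolute implied constant, such that the following holds. If $\mu$ has a log-concave density and $h$ equals a constant $h_e$ on each cell $C_e$, then some nonzero $g\in\mathcal P_D$ satisfies $|\mathbb E[hg^2]|\ge\frac12\mathbb E[|h|g^2]$.*

**Proof** Let $e,e'$ range over the cells of positive mass. Given an integer $s$ and positive numbers $b=(b_{e,j})$, define
$$N_j(t)=\prod_e(t+b_{e,j})^s,\qquad g_e(x)=\prod_jN_j(e_j\langle v_j,x\rangle).$$
On $C_e$, the polynomial $g_e$ is a product of positive affine functions. Hence the probability measure $\pi_e\propto g_e^2\mathbb 1_{C_e}\mu$ is log-concave.

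The map $b\mapsto(\mathbb E_{\pi_e}|\langle v_j,x\rangle|)_{e,j}$ is continuous. By Fact 5, each of its coordinates lies within a factor independent of $b$ of $\mathbb E_{\mu_{C_e}}|\langle v_j,x\rangle|$. So it maps a compact box in the positive orthant to itself. Let $b$ be a fixed point, which exists by Brouwer's theorem.

Suppose $e'_j\ne e_j$. For $x\in C_e$, put $t=|\langle v_j,x\rangle|$ and $\omega=\min(t/b_{e,j},\,b_{e,j}/t)$. Each linear factor of $g_{e'}$ is at most the corresponding factor of $g_e$ in absolute value. Therefore
$$\frac{g_{e'}(x)^2}{g_e(x)^2}\le\Big(\frac{t-b_{e,j}}{t+b_{e,j}}\Big)^{2s}\le e^{-2s\omega}.$$
Under $\pi_e$, the variable $t$ is log-concave with mean $b_{e,j}$. Markov's inequality and Fact 5 in degree one give $\pi_e(\omega\le u)\le Cu$ with $C$ absolute. So the ratio above has $\pi_e$-mean at most $C/(2s)$. This is at most $2^{-k-2}$ for $s=\lceil C2^{k+1}\rceil$.

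Let $m_e=|h_e|\,\mathbb E[g_e^2\mathbb 1_{C_e}]$. Choose $e'$ maximizing $m_{e'}$, and take $g=g_{e'}$. The cell $C_{e'}$ contributes $m_{e'}$ to $\mathbb E[|h|g^2]$. All the other cells together contribute at most $\sum_e2^{-k-2}m_e\le m_{e'}/4$. ■

Next we show that conditioning on a cell does not inflate polynomials, and that light cells lie close to the hyperplanes. Write $P(x)=\prod_j\langle v_j,x\rangle$.

**Lemma 10** *Let $\mu$ be $K$-regular in dimension $k$, let $C$ be a nonempty cell, and let $p\in\mathcal P_d$. Then:*

1. $\|p\|_{L^2(\mu_C)}\lesssim\|p\|$.
2. *For even $s$, $\mathbb E[|P^sp|\mathbb 1_C]\lesssim\mu(C)^{1+s/k}\|p\|$.*

**Proof** *Part (1).* Let $Z=\{x\in C:\|x_V\|\le1/K\}$. By (2), $\mu(Z)\gtrsim\mu(C)$. The convex set $Z\cap V$ has the origin in its closure. By John's theorem, it lies in a box $\{|\langle a_i,x\rangle|\le\delta_i\}$ of comparable volume, where $(a_i)$ is an orthonormal basis of $V$ and $\delta_i\le1$. Thus $\prod_i\delta_i\lesssim\mu(Z)$.

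Let $Y_i$ be the intersection of the first $i$ of these slabs. Regularity gives $\mathbb E[|\langle a_{i+1},x\rangle|\mid Y_i]\gtrsim1$. Claim 14 in the appendix, applied to $\mu_{Y_i}$, then gives
$$\mathbb E[|p|\mathbb 1_{Y_{i+1}}]\lesssim\delta_{i+1}\mathbb E[|p|\mathbb 1_{Y_i}].$$
Chaining these inequalities yields $\mathbb E[|p|\mid Z]\lesssim\|p\|$. By Markov's inequality, $|p|\lesssim\|p\|$ on a set of $\mu_C$-measure $\gtrsim1$. The small ball bound of Fact 5, applied to $\mu_C$, proves (1).

*Part (2).* Let $r=\sup_{x\in C}\min_j|\langle v_j,x\rangle|/\|x_V\|$. Then $C\cap V$ contains a ball of radius $r/2$ around a unit vector, so $\mu(C)\gtrsim r^k$. On $C$ we have $|P^s|\le r^s\|x_V\|^{ks}$. Apply part (1) to the polynomial $\|x_V\|^{ks}p$. ■

The third lemma says that, outside a subspace of constant dimension, a bounded functional acts like a multiple of $\mu$.

**Lemma 11** *For all $K,t,B,\zeta>0$ there is $m$ such that the following holds. Let $\mu$ be $K$-regular in dimension $1$, and let $\Phi$ be a linear functional on $\mathcal P_t$ with $|\Phi(p)|\le B\|p\|$. Suppose we know the values of $\Phi$ and $\mathbb E$ on monomials of degree at most $t$, within $n^{-t}/m$. Then in polynomial time we can find a subspace $W$ with $\dim W\le m$ such that, for all $b\le t$ and all unit vectors $u_1,\dots,u_b\perp W$,*
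$$\Big|\Phi\Big(\prod_i\langle u_i,x\rangle\Big)-\Phi(1)\,\mathbb E\prod_i\langle u_i,x\rangle\Big|\le\zeta.$$

**Proof** Define the symmetric Appell tensors $A_b(x)$ by
$$\frac{e^{\langle\theta,x\rangle}}{\mathbb E e^{\langle\theta,x\rangle}}=\sum_b\frac{\langle A_b(x),\theta^{\otimes b}\rangle}{b!}.$$
Then $\mathbb EA_b=0$ for $b\ge1$, and $\partial_u\langle A_b,S\rangle=b\langle A_{b-1},S(u,\cdot)\rangle$ for every symmetric tensor $S$.

If $S\in U^{\otimes b}$ and $\dim U=r$, then $\langle A_b,S\rangle$ depends only on $x_U$. Applying Fact 6 to $x_U$ a total of $b$ times gives $\|\langle A_b,S\rangle\|\lesssim\log^{b/2}(2r)\|S\|_F$. By duality, the restriction of $T_b=\Phi(A_b)$ to any $r$-dimensional subspace has Frobenius norm $\lesssim B\log^{t/2}(2r)$.

Fix a small $\zeta'>0$. The entries of $T_b$ are fixed polynomials in the given values, which are bounded. So for large $m$ we can compute a symmetric $\hat T_b$ with $\|\hat T_b-T_b\|_F\le\zeta'$.

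Start with $U=\mathbb R^n$. While $r=\dim U>m$, flatten each restriction $\hat T_b|_U$, for $1\le b\le t$, to an $r\times r^{b-1}$ matrix. Replace $U$ by the span of the left singular vectors whose singular values exceed $\zeta'/\log(2r)$. Let $W$ be the final subspace.

The new dimension is $\lesssim(1+B/\zeta')^2\log^{t+2}(2r)$. Hence, for large $m$, each step at least halves $\log(2r)$. One step changes $\hat T_b((u_1)_U,\dots,(u_b)_U)$ by at most $t\zeta'/\log(2r)$. These changes form a geometrically dominated series, so $|T_b(u_1,\dots,u_b)|\lesssim\zeta'$ for unit vectors $u_i\perp W$.

Finally, the generating function gives
$$\prod_{i\le b}\langle u_i,x\rangle=\sum_{I\subseteq[b]}A_{|I|}\big((u_i)_{i\in I}\big)\;\mathbb E\prod_{i\notin I}\langle u_i,x\rangle.$$
Apply $\Phi$. The term $I=\emptyset$ is the main term, and the others total $O(\zeta')\le\zeta$. ■

We can now state the algorithm. By Cauchy–Schwarz, Fact 5 and Lemma 10, there are constants $B_d=B_d(k,K)\ge1$ such that

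$$\mathbb E[G|p|\mathbb 1_C]\le B_d\,\mathbb E[G\mathbb 1_C]\,\|p\| \tag{3}$$

for every cell $C$, every nonnegative $G\in\mathcal P_{2D}$ and every $p\in\mathcal P_d$.

> **Algorithm 1: EXTRACT-DIRECTION**
>
> **Input:** examples, the weights, $\beta$, and an integer parameter $t$.
> **Output:** a unit vector.
>
> 1. Draw a sample, and let $\hat{\mathbb E}$ denote its empirical mean. Choose $c$ at random among the $2^k$ numbers $f_e$, and choose a random sign $\kappa$.
> 2. Over sums of squares $G\in\mathcal P_{2D}$ with $\frac12\le\hat{\mathbb E}G\le2$, maximize $\tau(G)=\kappa\,\hat{\mathbb E}[(y-c)G]$ subject to
> $$|\hat{\mathbb E}[(y-c)Gp]|\le8B_d\,\tau(G)\,(\hat{\mathbb E}p^2)^{1/2}\qquad\text{for all }d\le2t,\ p\in\mathcal P_d.$$
> 3. Estimate the functionals $\nu(p)=\mathbb E[Gp]/\mathbb EG$ and $\Lambda(p)=\mathbb E[(y-c)Gp]/\mathbb E[(y-c)G]$.
> 4. Set $W_0=\{0\}$. For $i=0,\dots,t-1$, take every monomial $q$ of degree at most $t$ in orthonormal coordinates of $W_i$. Apply Lemma 11 to $p\mapsto\nu(qp)$ and to $p\mapsto\Lambda(qp)$, with $\zeta=t^{-1}(1+\dim W_i)^{-t}$. Let $W_{i+1}$ be the sum of $W_i$ and all the resulting subspaces.
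> 5. Return a random point of an $(\eta/3)$-net of the unit sphere of $W_t$.

Step 2 is a semidefinite program of polynomial size, since for each $d$ the displayed family is one second-order cone constraint. A run that is infeasible or exceeds its time budget returns an arbitrary unit vector.

**Proof of Theorem 8.** Call the sample *good* if
$$|\hat{\mathbb E}p-\mathbb Ep|+|\hat{\mathbb E}[yp]-\mathbb E[yp]|\le(\beta/n)^{M'}\|p\|\qquad\text{for all }p\in\mathcal P_{4t+2D},$$
where $M'=M'(k,K,t)$ is a large constant. By Chebyshev's inequality in an orthonormal basis, a sample of polynomial size is good with probability $1/2$. Assume that the sample is good and that $c$ is the value of $f$ on a heaviest cell. Put $h=f-c$.

*Step 1: the program.* Take $g$ from Lemma 9. Let $G_*=g^2/\mathbb Eg^2$ and $\tau_*=\mathbb E[|h|G_*]$, and assume $\kappa=\operatorname{sign}\mathbb E[hG_*]$. By Fact 5, $\tau_*\gtrsim|h_e|\mu(C_e)^{2D+1}$ for every $e$. Since $\mathbb E|h|\ge\beta$ and $|h|\le2$, it follows that $\tau_*\gtrsim\beta^{2D+1}$. So sampling errors are negligible compared with $\tau_*$.

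We have $\kappa\,\mathbb E[hG_*]\ge\tau_*/2$, and (3) gives $|\mathbb E[hG_*p]|\le B_d\tau_*\|p\|$. Thus $G_*$ is feasible with a constant factor to spare, and approximate optimization finds a feasible $G$ with $\tau(G)\ge\tau_*/4$. This $G$ satisfies

$$\mathbb EG\asymp\|G\|\asymp1,\qquad|\mathbb E[hG]|\gtrsim|h_e|\,\mu(C_e)^{2D+1}\quad\text{for all }e, \tag{4}$$

$$|\nu(p)|+|\Lambda(p)|\lesssim\|p\|\qquad(p\in\mathcal P_d,\ d\le2t). \tag{5}$$

The constants in (4) and (5) do not depend on $t$, although the one in (5) depends on $d$.

By (5) and Fact 5, the hypotheses of Lemma 11 hold in Step 4 of the algorithm. So $\dim W_t$ is bounded in terms of $k,K,t$. Let $q$ be a product of at most $t$ unit linear forms from $W_i$, and let $r$ be such a product from $W_{i+1}^\perp$. Expanding $q$ into monomials gives

$$|\nu(qr)-\nu(q)\mathbb Er|\le1/t,\qquad|\Lambda(qr)-\Lambda(q)\mathbb Er|\le1/t. \tag{6}$$

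It remains to find $t=t(k,K,\eta)$ for which $W_t$ always comes within $\eta/3$ of some $v_j$. Suppose there is no such $t$. For each $t$, take an instance and a good sample for which the above choices of $c$ and $\kappa$ leave every $v_j$ farther than $\eta/3$ from $W_t$. We let $t\to\infty$, passing to subsequences freely.

*Step 2: a finite-dimensional limit.* The $t$ spaces $W_{i+1}\cap W_i^\perp$ are orthogonal. So for some $i$, every $v_j$ has projection of norm at most $\sqrt{k/t}$ on the $i$th one. Let $v_j'$ and $v_j''$ be the projections of $v_j$ to $W_i$ and $W_{i+1}^\perp$. Let $U'$ and $U''$ be their respective spans.

We may assume that these spans have constant dimensions. Identify $U=U'\oplus U''$ isometrically with a fixed space of dimension at most $2k$, with coordinates $(x',x'')$. We may also assume that $v_j'+v_j''$ converges to a unit vector $\bar v_j=(\bar v_j',\bar v_j'')$. Our supposition gives

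$$\bar v_j''\ne0\quad\text{for every }j. \tag{7}$$

Regard $\nu$ as the probability measure $G\mu/\mathbb EG$. By regularity and (4), the marginals of $\mu$ and $\nu$ on $U$ have densities bounded in $L^2(e^{\|u\|/K}du)$. Let $\bar\mu$ and $\bar\nu$ be weak limits in that space. They have exponential moments, and the integral of every fixed measurable function of polynomial growth converges.

The density of $\bar\mu$ is at least $1/K$ near the origin. Fact 5 gives $\bar\nu(S)\gtrsim\bar\mu(S)^{2D+1}$ for all Borel $S$. Hence, near the origin, $\bar\nu$-null sets are Lebesgue-null.

By (5) and a diagonal argument, $\Lambda$ converges on all polynomials on $U$ to a functional $\bar\Lambda$ with $\bar\Lambda(1)=1$. Let $\mu''$ be the $x''$-marginal of $\bar\mu$, and let $\nu'$ be the $x'$-marginal of $\bar\nu$. From (6) and Fact 7,

$$\bar\nu=\nu'\otimes\mu'',\qquad\bar\Lambda(p)=\bar\Lambda\Big(\int p(x',x'')\,d\mu''(x'')\Big)\quad\text{for all polynomials }p. \tag{8}$$

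*Step 3: removing the light cells.* Let $\bar C_e$ and $\bar P$ be the cells and the product of linear forms defined by the $\bar v_j$. The differences $\langle v_j,x\rangle-\langle\bar v_j,x_U\rangle$ tend to zero in every $L^q(\mu)$, and one-dimensional marginals have bounded densities. So the two sign patterns agree with probability tending to 1, under both $\mu$ and $\nu$. In particular $\mu(C_e)\to\bar\mu(\bar C_e)$, and this limit is positive exactly when $\bar C_e$ is nonempty.

If $\bar C_e$ is nonempty, then by (4) we may assume that $h_e\,\mathbb EG/\mathbb E[hG]$ converges to a finite limit. These limits define a bounded function $\bar h$ that is constant on each $\bar C_e$. It vanishes on the limit of the heaviest cell.

Put $s=2k(D+1)$ and fix a polynomial $p$ on $U$. If $\mu(C_e)\to0$, then Lemma 10 and (4) bound the contribution of $C_e$ to $\Lambda(P^sp)$ by
$$O\big(\mu(C_e)^{1+s/k-(2D+1)}\big)\,\|p\|=O(\mu(C_e)^2)\,\|p\|\to0.$$
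Also $\Lambda(P^sp)-\Lambda(\bar P^sp)\to0$ by (5). Therefore

$$\bar\Lambda(\bar P^sp)=\int\bar h\,\bar P^sp\,d\bar\nu. \tag{9}$$

*Step 4: the contradiction.* As a polynomial in $x''$, $\bar P^s$ has top-degree part $\prod_j\langle\bar v_j'',x''\rangle^s$. By (7) this is nonzero, and it does not depend on $x'$. Let $r_0(x'')$ be its component orthogonal in $L^2(\mu'')$ to all polynomials of lower degree. Scale $r_0$ so that $\int\bar P^sr_0\,d\mu''=1$ for every $x'$.

Define $H(x')=\int\bar h\bar P^sr_0\,d\mu''$, which has polynomial growth. For any polynomial $q(x')$, (8) and (9) give
$$\bar\Lambda(q)=\bar\Lambda(\bar P^sqr_0)=\int qH\,d\nu'.$$
By (8) again, $\bar\Lambda(p)=\int pH\,d\bar\nu$ for every polynomial $p$. Comparing with (9), all moments of $(\bar h-H)\bar P^s\bar\nu$ vanish. By Fact 7, $\bar h(x',x'')=H(x')$ almost everywhere for $\bar\nu$, and hence Lebesgue almost everywhere near the origin.

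Suppose $\bar h$ is not constant. Then it differs on two cells that share a facet. That facet lies in some $\bar v_j^\perp$ and comes arbitrarily close to the origin. By (7), short segments in direction $(0,\bar v_j'')$ cross it while keeping $x'$ fixed. By Fubini's theorem this contradicts $\bar h=H(x')$.

So $\bar h$ is constant, and the constant is zero. Then $\bar\Lambda(1)=\int H\,d\bar\nu=0$, which contradicts $\bar\Lambda(1)=1$.

A suitable $t$ therefore exists. With that $t$, the sample, the choices of $c$ and $\kappa$, and the net point are all good with probability bounded below in terms of $k,K,\eta$. ■

## 4. Estimating the parameters of the mixture

We now prove Theorems 1 and 2. The next lemma raises the constant accuracy of Theorem 8 to any inverse polynomial accuracy.

**Lemma 12** *Let $\mu$ be admissible and $\alpha,\beta\in(0,1/2]$. Let $f$ be a partial mixture with known weights and $\mathbb E|f|\ge\beta$. Algorithm 2 has the following guarantees.*

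1. *It uses time and samples $(n/(\alpha\beta))^{O(1)}$.*
2. *With probability at least $\alpha^{O(1)}$, it returns a unit vector within $3\alpha$ of some $v_j$.*

> **Algorithm 2: ZOOM**
>
> **Input:** examples, the weights, $\alpha$, $\beta$.
> **Output:** a unit vector.
>
> 1. Set $R=4(k+2)^k$, $\eta=1/(R(k+1))$, and $u_1=\dots=u_k=0$.
> 2. Repeat $\lceil k\log_2(1/\alpha)\rceil$ times:
>    - Let $Q=I+\sum_iu_iu_i^\top$ and $S=\{x:\sum_i\langle u_i,x\rangle^2\le1\}$.
>    - Run Algorithm 1 with accuracy $\eta$ on the examples $(Q^{1/2}x,y)$ with $x\in S$. Call its output $b$.
>    - Set $u_0=RQ^{1/2}b$. Discard a random one of $u_0,\dots,u_k$, and rename the rest $u_1,\dots,u_k$.
> 3. Return a random point of an $\alpha$-net of the unit sphere of $\operatorname{span}(u_1,\dots,u_k)$.

**Proof** Each round multiplies $\|Q\|_{\rm op}$ by at most $1+R^2$. So $\|Q\|_{\rm op}\le\alpha^{-O(1)}$ throughout.

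*Theorem 8 applies in every round.* Let $\mu$ be $K_0$-regular in dimension $3k$. Take a subspace $U$ of dimension at most $3k$ that contains all the $u_i$. Given $x\in S$, the density of $(Q^{1/2}x)_U$ at $z$ is proportional to
$$\rho_U(Q^{-1/2}z)\,\mathbb 1\{\|z\|^2-\|Q^{-1/2}z\|^2\le1\}.$$
This is at least $1/K_0$ for $\|z\|\le1/K_0$, and at most $K_0e^{-(\|z\|-1)/K_0}$ everywhere. Normalizing and taking marginals shows that the new distribution is $K$-regular in dimension $2k$, with $K$ depending only on $k$. The same computation gives $\mu(S)\asymp(\det Q)^{-1/2}\ge\alpha^{O(1)}$, so rejection sampling is efficient.

Now take $U=V+\operatorname{span}(u_i)$. The set $S$ contains $\{\|x_U\|\le\|Q\|_{\rm op}^{-1/2}\}$. By (2) and the oddness of $f$, every $c$ satisfies
$$\mathbb E_{\mu_S}|f-c|\ge\alpha^{O(1)}\,\mathbb E_{\mathcal N(0,I)}|f-c|\ge\alpha^{O(1)}\,\mathbb E_{\mathcal N(0,I)}|f|\ge\alpha^{O(1)}\beta.$$
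We pass this lower bound to Algorithm 1.

*Each round makes progress with constant probability.* Let $\lambda_j=\|Q^{-1/2}v_j\|$. We maintain the invariant $\operatorname{dist}(u_i,V)\le1$ for all $i$, and show that $\prod_j\lambda_j$ halves.

The unit normals in the new coordinates are $Q^{-1/2}v_j/\lambda_j$. With constant probability, $b=Q^{-1/2}v_j/\lambda_j+\theta$ for some $j$ and some $\theta$ with $\|\theta\|\le\eta$. By the invariant, the quadratic form $Q$ is at most $k+1$ on unit vectors of $V^\perp$. Hence
$$\operatorname{dist}(u_0,V)\le R\eta\sqrt{k+1}\le1.$$
Adding $u_0$ changes $Q$ to $Q^+=Q^{1/2}(I+R^2bb^\top)Q^{1/2}$. This multiplies $\lambda_j$ by
$$\|(I+R^2bb^\top)^{-1/2}(b-\theta)\|\le1/R+\eta\le2/R,$$
and it increases no other $\lambda_i$.

The projections of $u_0,\dots,u_k$ to $V$ are linearly dependent. Take the vector with the largest coefficient in a dependence. It equals a combination of the other $k$ vectors, with coefficients in $[-1,1]$, plus a vector of norm at most $k+1$. With probability $1/(k+1)$ it is the one discarded. In that case Cauchy–Schwarz gives $Q^+\preceq(k+2)^2Q_{\rm new}$. Altogether $\prod_j\lambda_j$ is multiplied by at most $2(k+2)^k/R=1/2$.

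All rounds succeed with probability at least $\alpha^{O(1)}$, and then some $\lambda_j\le\alpha$. Since $Q$ is the identity on $\operatorname{span}(u_i)^\perp$, that $v_j$ lies within $\alpha$ of $\operatorname{span}(u_i)$. The net has $O(1/\alpha)^k$ points, and one of them is within $3\alpha$ of $v_j$. ■

**Proof of Theorem 2.** Set $\alpha_k=\varepsilon$ and $\alpha_{i-1}=(\alpha_i/n)^C$ for a large constant $C=C(k)$. One *trial* proceeds as follows.

First guess weights $\hat w$ from an $\alpha_0$-grid of the simplex. Suppose the guess is within $\alpha_0$ of $w$. At stage $i=1,2,\dots$, we hold estimates $\hat v_j$ for $j$ in a set $J$ of size $i-1$, each within $3\alpha_{i-1}$ of $v_j$. Replace each label $y$ by a random sign with mean
$$\tfrac12\Big(y-\sum_{j\in J}\hat w_j\operatorname{sign}\langle\hat v_j,x\rangle\Big).$$
By (2), the resulting example is within total variation distance $O(\alpha_{i-1})$ of an example of the partial mixture
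$$f^{(i)}=\tfrac12\sum_{j\notin J}\hat w_j\operatorname{sign}\langle v_j,x\rangle,$$
whose weights are known. Guess whether $\mathbb E|f^{(i)}|\ge\varepsilon$.

If it is, run Algorithm 2 with $\alpha=\alpha_i$ and $\beta=\varepsilon$. Guess the index $j\notin J$ that its output approximates, and add it to $J$. For large $C$, the total variation error over all examples of this call is less than half the success probability in Lemma 12.

If it is not, stop and assign the remaining weight as follows. If at least two components remain, split it equally between two opposite vectors. If one remains, its weight is below $2\varepsilon$, and we give it any direction.

A trial takes time $(n/\varepsilon)^{O(1)}$. With probability at least $(\varepsilon/n)^{O(1)}$ it yields a mixture $\hat f$ of at most $k$ classifiers with $\mathbb E|f-\hat f|=O(\varepsilon)$.

Run $(n/\varepsilon)^{O(1)}\log(1/\delta)$ trials, and keep the output with the least squared loss on a fresh sample. The difference $\mathbb E(y-\hat f)^2-\mathbb E(f-\hat f)^2$ does not depend on $\hat f$. So, by Hoeffding's inequality, the winner satisfies $\mathbb E(f-\hat f)^2=O(\varepsilon)$ with probability $1-\delta$. Running this procedure with a small multiple of $\varepsilon^2$ in place of $\varepsilon$ proves the theorem. ■

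The last ingredient converts closeness of functions into closeness of parameters.

**Claim 13** *There is $C=C(k)$ such that the following holds. Let $\mu$ be admissible and $\varepsilon\le\frac13\min(\Delta,w_{\min},1/C)$. If a mixture $\hat f$ of at most $k$ classifiers has $\mathbb E|f-\hat f|\le\varepsilon^C$, then after relabeling its parameters are within $\varepsilon$ of those of $f$.*

**Proof** By (2) we may take $\mu$ to be standard Gaussian. Fix $j$. Among $r=\varepsilon^{3^i}$, for $0\le i\le k$, choose one such that no distance $\min_\pm\|\hat v_l\pm v_j\|$ lies in $(r^3,r]$. Define
$$\omega=w_j-\sum_{\|\hat v_l-v_j\|\le r^3}\hat w_l+\sum_{\|\hat v_l+v_j\|\le r^3}\hat w_l.$$
Let $x$ be standard Gaussian on $v_j^\perp$, and let $t\in[r^2,2r^2]$. Move from $x-tv_j$ to $x+tv_j$. With probability $1-O(r)$, the classifiers of $f$ and $\hat f$ that change sign are exactly those within $r^3$ of $\pm v_j$. In that case $f-\hat f$ changes by $2\omega$. Integrating over $t$ gives $r^2|\omega|\lesssim\varepsilon^C$, so $|\omega|\le\varepsilon<w_j$.

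It follows that each $v_j$ has some $\hat v_l$ within $\varepsilon$ of it. The $2k$ balls of radius $\varepsilon$ around the points $\pm v_j$ are disjoint, and there are at most $k$ estimates. So exactly one estimate is near each $v_j$, and none is near any $-v_j$. Hence $\omega=w_j-\hat w_l$ for the matching $l$. ■

**Proof of Theorem 1.** Decrease $\varepsilon$ to meet the hypothesis of Claim 13, and apply Theorem 2 with accuracy $\varepsilon^C$. ■

## 5. Arbitrary marginals

Here we prove Theorem 3. All constants in this section are absolute. We use the squares from Lemma 9 again, now with roots at every dyadic scale.

**Proof of part (1).** Normalize so that $\|x\|=1$. Let $\ell=\lceil\log_2(1/\gamma)\rceil$, $s=\lceil\ln(3k)\rceil$ and $m=\lceil C(k\ell+\sqrt{\log(1/\varepsilon)})\rceil$, with $C$ large. For $\theta\in[-1,1]$, define
$$N(t)=\prod_{i=0}^m(t+2^{-i})^s,\qquad g_e(x)=\prod_jN(e_j\langle v_j,x\rangle),\qquad p_\theta=\sum_e\operatorname{sign}(f_e-\theta)\,g_e^2.$$
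Put $A=2^{-2sk\ell(m+1)}$ and $B=2^k25^{sk}$. There are two kinds of points.

- Suppose $x\in C_e$ and $|\langle v_j,x\rangle|\ge2^{-m}$ for all $j$. On $[2^{-m},1]$ we have $|N(-t)|\le3^{-s}N(t)$. Hence $\sum_{e'\ne e}g_{e'}^2\le((1+9^{-s})^k-1)g_e^2\le g_e^2/2$, and so $(f-\theta)p_\theta\ge|f-\theta|g_e^2/2$. If $x$ has margin $\gamma$, then also $g_e^2\ge A$.
- Suppose some $|\langle v_j,x\rangle|<2^{-m}$. We have $|N(t)|\le5^s$ for $|t|\le1$, and $|N(t)|\le5^s2^{-sm(m+1)/2}$ for $|t|\le2^{-m}$. Hence $|p_\theta(x)|\le B2^{-sm(m+1)}\le\varepsilon A/8$.

So if a finitely valued $\hat f$ violates the conclusion of part (1), then
$$\sum_\theta\mathbb E[(y-\theta)\,p_\theta\,\mathbb 1\{\hat f=\theta\}]\ge\varepsilon A/4.$$

Let $d=2sk(m+1)$, and let $\Psi(x)=(1,x,\dots,x^{\otimes d})/\sqrt{d+1}$, a unit vector. Expanding the products shows that $p_\theta=\langle q_\theta,\Psi\rangle$ with $\|q_\theta\|\le B\sqrt{d+1}$. Define $Z_\theta=\mathbb E[(y-\theta)\Psi(x)\mathbb 1\{\hat f=\theta\}]$. A violation then implies
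$$\sum_\theta\|Z_\theta\|\ge\alpha:=\frac{\varepsilon A}{4B\sqrt{d+1}},\qquad\text{where }\log(1/\alpha)=O\big(\log(1/\varepsilon)+(sk\ell)^2\big).$$

The algorithm starts from $\hat f=0$ and keeps the values of $\hat f$ on a grid of spacing $\alpha^2/100$. In each round it forms empirical means $\hat Z_\theta$ from $\operatorname{poly}(1/\alpha)$ fresh examples. With probability $0.99$, every round has $\sum_\theta\|\hat Z_\theta-Z_\theta\|\le\alpha/8$. The algorithm stops if $\sum_\theta\|\hat Z_\theta\|<7\alpha/8$, and then $\hat f$ is as required.

Otherwise, define $u(x)=\langle\hat Z_\theta/\|\hat Z_\theta\|,\Psi(x)\rangle$ on $\{\hat f=\theta\}$, with $u=0$ where $\hat Z_\theta=0$. Then $|u|\le1$ and $\mathbb E[(f-\hat f)u]\ge3\alpha/4$. Replace $\hat f$ by $\hat f+\alpha u/2$, clipped to $[-1,1]$ and rounded to the grid. This lowers $\mathbb E(f-\hat f)^2$ by at least $\alpha^2/4$, so there are $O(\alpha^{-2})$ rounds. Only inner products of the vectors $\Psi(x)$ are needed, and each takes time $O(n+d)$. ■

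**Proof of part (2).** Let $\rho=e^{-CL}$ with $C$ large. Run part (1) with margin and accuracy both $\rho^{40}$. Each $\langle v_j,x\rangle$ has density at most $1/\sigma$, so few points lack this margin, and $\mathbb E|f-\hat f|\le\rho^{19}$.

Let $\xi'$ be a fresh standard Gaussian vector, and let $\varphi$ be the standard normal density. Define
$$\psi(x)=\mathbb E_{\xi'}[f(x+\rho\xi')\,\xi']=\sum_j2w_j\,\varphi(\langle v_j,x\rangle/\rho)\,v_j. \tag{10}$$
Define $\hat\psi$ by the same expectation with $\hat f$ in place of $f$. The law of $x+\rho\xi'$ has $\chi^2$-divergence at most $(1-\rho^4/\sigma^4)^{-n/2}-1\le1$ from $\mu$. Bessel's inequality and Cauchy–Schwarz therefore give $\mathbb E\|\hat\psi-\psi\|^2\le\rho^9$.

Draw $\lceil100\log(2k)/(a\rho)\rceil$ points from $\mu$, and estimate $\hat\psi$ at each by sampling $\xi'$. With probability $0.95$, the following all hold.

- Every point has norm $O(\sqrt{n+\log(1/\rho)})$, and every estimate is within $2\rho^2$ of $\psi(x)$.
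- For each $j$, some point has $|\langle v_j,x\rangle|\le\rho$. Indeed, the density of $\langle v_j,x\rangle$ is $\sigma^{-2}$-Lipschitz, so it is at least $a/2$ on $[-\rho,\rho]$.
- No point is within $\rho^{2/3}$ of two hyperplanes. For one point, this has probability $O(k^2\rho^{4/3}/(\sigma^2\Delta))$.

Each estimate $\tilde\psi$ is then within $3\rho^2$ of a single term of (10). Keep those with $\|\tilde\psi\|\ge w_{\min}/3$. Every $j$ is represented among them, since $2\varphi(1)>0.48$. For each one, set
$$\hat v=\tilde\psi/\|\tilde\psi\|,\qquad\hat w=\frac{\|\tilde\psi\|}{2\varphi(\langle\hat v,x\rangle/\rho)}.$$
For the corresponding $j$ we have $\|\hat v-v_j\|=O(\rho^2/w_{\min})$ and $\varphi(\langle v_j,x\rangle/\rho)\ge w_{\min}/8$. Hence $|\hat w-w_j|\le\varepsilon$. Group the vectors $\hat v$ that lie within $\Delta/2$ of one another, and output one pair from each group. ■

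## Appendix A. Auxiliary claim

Lemma 10 used the following bound on how much of a polynomial's mass a thin slab can hold.

**Claim 14** *For every $d$ there is $C_d$ such that, for every log-concave $\pi$, linear function $\ell$, polynomial $p\in\mathcal P_d$ and $\delta>0$,*
$$\mathbb E_\pi[|p|\,\mathbb 1\{|\ell|\le\delta\}]\cdot\mathbb E_\pi|\ell|\le C_d\,\delta\,\mathbb E_\pi|p|.$$

**Proof** We use the four function form of the localization lemma (Kannan, Lovász and Simonovits, 1995; Fradelizi and Guédon, 2004). Let $\psi_1,\psi_2\ge0$ be upper semicontinuous and let $\psi_3,\psi_4\ge0$ be continuous. If $\mathbb E\psi_1\mathbb E\psi_2\le\mathbb E\psi_3\mathbb E\psi_4$ holds for all log-concave distributions on segments, then it holds for all compactly supported log-concave distributions. Truncation extends our inequality to general $\pi$. So we may assume that $\pi$ lives on a segment.

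If $\ell$ is constant on the support, the claim is immediate. Otherwise, parametrize the segment by a variable $s$ of mean 0 and variance 1. Write $|\ell|=a|s-s_0|$ and $r=\delta/a$. The density of $s$ is at most $Ce^{-|s|/C}$ and is bounded below near 0. The lower bound gives $|p(s)|\lesssim(1+|s|)^d\,\mathbb E|p|$.

Moreover, $\mathbb E|\ell|\le a(1+|s_0|)\le a(1+|s|+r)$ whenever $|s-s_0|\le r$. So the left side of the claim is at most a constant times
$$a\,\mathbb E|p|\int_{|s-s_0|\le r}(1+|s|+r)(1+|s|)^de^{-|s|/C}\,ds\lesssim ar\,\mathbb E|p|=\delta\,\mathbb E|p|.\qquad■$$
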